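# The Price of Lenient Schrödinger Bridge Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetrized Schrödinger bridge matching advocates training the forward and backward drifts concurrently and leniently. This paper asks what leniency costs, and whether symmetry limits the cost. We move each drift a fraction of the way to its exact matching target, for data at noise level $\delta$ around a submanifold of codimension $m$. The marginals are fitted, but the relative entropy from the Schrödinger bridge settles at $\frac m8(1-\theta)^2\log(1/\delta)$ to leading order. The number $\theta$ depends only on the step sizes, and the law holds whenever $\theta>0$. Symmetric steps guarantee $\theta>e^{-\pi/4}/\sqrt2$. This constant is sharp and is approached as the steps vanish, so the gentlest symmetric training is the most biased. For unequal constant steps, $\theta$ drops to zero exactly when the forward step is at least $3+2\sqrt2$ times the backward one.

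## 1 Introduction

The Schrödinger bridge (SB) is the diffusion that joins two distributions with the least control energy (Léonard, 2014). It can be learned by iterative proportional fitting (IPF), in which a forward and a backward model take turns regressing on each other's time reversal (De Bortoli et al., 2021; Vargas et al., 2021).

*Symmetrized Schrödinger Bridge Matching* (SSBM; Anonymous) argues that these full projections do too much at each step. Following Kurras (2015), it computes both projections concurrently and merges them into one time-symmetric update. The simplest way to make concurrent projections lenient is to stop each drift short of its target, as in **Algorithm 1**.

> **Algorithm 1** Lenient concurrent matching.
> **Input:** marginals $\mu,\nu$ and step sizes $\alpha_\ell,\beta_\ell\in[0,1]$. Set $f_0^\pm=0$.
> For $\ell=0,1,\dots$:
> 1. Let $\mathbb P^\mu_\ell$ run forward from $\mu$ with drift $f^+_\ell$, and $\mathbb P^\nu_\ell$ run backward from $\nu$ with drift $f^-_\ell$.
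> 2. From their densities $\rho_\ell^\pm$, form the time-reversal drifts $\gamma^\pm_\ell=\nabla\log\rho^\pm_\ell-f^\pm_\ell$.
> 3. Set $f^+_{\ell+1}=(1-\alpha_\ell)f^+_\ell+\alpha_\ell\gamma^-_\ell$ and $f^-_{\ell+1}=(1-\beta_\ell)f^-_\ell+\beta_\ell\gamma^+_\ell$.

Unit steps give the concurrent projections of SSBM, which are two interleaved IPF runs. Steps equal to $1/2$ average the current drifts of the two models. In general, Step 3 is the exact minimizer of a drift matching loss with a proximal penalty, or an exponential moving average of drift fields.

We ask: *how far from the SB does lenient training end, and what does symmetry contribute?* Table 1 gives the answer. The error occurs with exact targets, continuous time and no function approximation.

**Table 1:** The bias $H(\mathbb P^{\rm SB}|\mathbb P^\mu_\ell)$ for large $\ell$ and small $\delta$, in units of $m\log(1/\delta)$. In the last row, $\delta\to0$ is taken first.

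| Step sizes | $\theta$ | Bias |
|---|---|---|
| $\beta_0=1$, the others arbitrary | $1$ | $0$ |
| $\alpha=\beta\in[1/2,1)$ | $\alpha$ | $(1-\alpha)^2/8$ |
| $\alpha=\beta\to0$ | $e^{-\pi/4}/\sqrt2\approx0.322$ | $\approx0.057$ |
| $\alpha/\beta\ge3+2\sqrt2$ | $0$ | $1/8$ |

The paper makes three contributions. First, it reduces the leading behavior of Algorithm 1 to a recursion on two numbers, for any smooth compact data manifold. Second, it derives the sharp bias and shows that further training does not remove it. Third, it solves the recursion, which measures what symmetrization guarantees.

## 2 Schrödinger Bridge Problem and Lenient Matching

**Data near a manifold.** Let $M$ be a compact smooth submanifold without boundary of the flat torus $\mathbb T^d$, of codimension $m\ge1$. A finite data set is the case $m=d$. Let $\mu_0$ have a smooth positive density on $M$, and put $\mu_s=\mu_0*\mathcal N(0,sI)$. The marginals are $\mu=\mu_\delta$ and a fixed smooth positive density $\nu$.

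The reference is standard Brownian motion. Time runs over $[\delta,1]$, and all drifts are indexed by forward time. Thus $\mathbb P_0^\mu$ is the reference started from $\mu$, and it has law $\mu_t$ at time $t$. We write $L=\log(1/\delta)$.

**Entropy identities.** A *test measure* is a diffusion $\mathbb S$ from $\mu$ to $\nu$ with unit noise, positive density, and bounded piecewise smooth forward and backward drifts $u^\pm$. The bridge $\mathbb P^{\rm SB}$ is one. Put $\|v\|_{\mathbb S}^2=\mathbb E_{\mathbb S}\int_\delta^1|v(t,X_t)|^2dt$. The Girsanov theorem, applied in both time directions with the duality of Nelson (1967), gives

$$
\begin{aligned}
H(\mathbb S|\mathbb P^\mu_\ell)&=\tfrac12\|u^+-f^+_\ell\|_{\mathbb S}^2=H(\nu|\rho^+_\ell(1))+\tfrac12\|u^--\gamma^+_\ell\|_{\mathbb S}^2,\\
H(\mathbb S|\mathbb P^\nu_\ell)&=\tfrac12\|u^--f^-_\ell\|_{\mathbb S}^2=H(\mu|\rho^-_\ell(\delta))+\tfrac12\|u^+-\gamma^-_\ell\|_{\mathbb S}^2.
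\end{aligned}\tag{1}
$$

The classical monotony argument for IPF (Rüschendorf, 1995) carries over.

**Lemma 2.1 (Monotony).** *For every test measure, $\max\{H(\mathbb S|\mathbb P^\mu_\ell),H(\mathbb S|\mathbb P^\nu_\ell)\}$ is nonincreasing. For constant positive steps, both marginal errors in (1) tend to zero.*

*Proof.* Convexity and (1) give
$$H(\mathbb S|\mathbb P^\mu_{\ell+1})\le(1-\alpha_\ell)H(\mathbb S|\mathbb P^\mu_\ell)+\alpha_\ell\big[H(\mathbb S|\mathbb P^\nu_\ell)-H(\mu|\rho^-_\ell(\delta))\big],$$
and the symmetric inequality. This proves the first claim. For constant steps, $H(\mathbb S|\mathbb P^\mu_\ell)/\alpha+H(\mathbb S|\mathbb P^\nu_\ell)/\beta$ decreases by at least the sum of the marginal errors, so these are summable. ∎

**Accelerated heat flows.** For $\kappa>0$ put $s(t)=\delta+(t-\delta)/\kappa$. On $[\delta,1/2]$, let $\mathbb S^\kappa$ have density $\mu_{s(t)}$ and drifts
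$$u^\pm_\kappa=\tfrac12(1\mp1/\kappa)\nabla\log\mu_{s(t)} .$$
On $[1/2,1]$, continue it by the SB to $\nu$. This test measure spreads away from the data $1/\kappa$ times as fast as Brownian motion.

## 3 Theoretical Analyses on Lenient Matching

Consider one coordinate $z$ normal to $M$, at times $\delta\ll t\ll1$. A forward drift $\frac{1-a}{2t}z$ produces variance $t/a$. A backward drift $-\frac{1+b}{2t}z$ produces variance $t/b$ if $b>0$. If $b\le0$, it is too weak to bring particles within $\sqrt t$ of the data. The density is then flat at that scale, and time reversal only changes the sign of the drift. This suggests the recursion

$$
a_{\ell+1}=(1-\alpha_\ell)a_\ell+\alpha_\ell|b_\ell|,\qquad b_{\ell+1}=(1-\beta_\ell)b_\ell+\beta_\ell a_\ell,\qquad(a_0,b_0)=(1,-1).\tag{2}
$$

The step sizes do not depend on $\delta$. We assume $a_\ell>0$ for all $\ell$, which is automatic if every $\alpha_\ell<1$. When $a_\ell$ and $b_\ell$ have a common limit, we call it $\theta$.

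**Theorem 3.1 (Sharp bias).**

*(i) For each fixed $\ell$, as $\delta\to0$,*
$$H(\mathbb P^{\rm SB}|\mathbb P^\mu_\ell)=\tfrac m8(1-a_\ell)^2L+o(L),\qquad H(\mathbb P^{\rm SB}|\mathbb P^\nu_\ell)=\tfrac m8(1-b_\ell)^2L+o(L).$$

*(ii) Suppose $\theta>0$. Let $\delta\to0$ and $\ell\to\infty$ at arbitrary relative speeds. Then both $\mathbb P=\mathbb P^\mu_\ell$ and $\mathbb P=\mathbb P^\nu_\ell$ satisfy*
$$H(\mathbb P^{\rm SB}|\mathbb P)=\tfrac m8(1-\theta)^2L+o(L),\qquad H(\mathbb S^\theta|\mathbb P)=o(L).$$

*(iii) Suppose $0<\theta<1$. In the same limit, the total variation distance between $\mathbb P^{\rm SB}$ and $\mathbb P_\ell^\mu$ tends to $1$. The control energy $H(\mathbb P^\mu_\ell|\mathbb P^\mu_0)$ tends to infinity, while that of $\mathbb P^{\rm SB}$ stays bounded.*

To leading order in relative entropy, the algorithm learns the heat flow accelerated by $1/\theta$. The constant does not depend on $\nu$, on the density of $\mu_0$, or on the curvature of $M$. Part (ii) allows $\ell$ to be arbitrarily large compared with $1/\delta$.

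The error also reaches the endpoint coupling. In the next example the initial forward model is already the exact SB, for which $\mathbb E[X_1|X_\delta]=X_\delta$.

**Proposition 3.2 (Endpoint coupling).** *On $\mathbb R$, take $\mu=\mathcal N(0,\delta)$ and $\nu=\mathcal N(0,1)$. Suppose $\theta\ge0$ exists. As $\delta\to0$ and $\ell\to\infty$ at arbitrary relative speeds,*
$$\mathbb E_{\mathbb P^\mu_\ell}[X_1|X_\delta]=\delta^{-(1-\theta)/2+o(1)}X_\delta .$$

Lenient training therefore amplifies the noise around the data by a power of $1/\delta$.

## 4 The Role of Symmetrization

### 4.1 Equal Step Sizes

With equal steps, the point $a_\ell+ib_\ell$ spirals inward until it has turned through an angle $\pi/4$. Smaller steps lose more modulus for each unit of angle.

**Proposition 4.1 (Symmetric schedules).** *Let $\alpha_\ell=\beta_\ell\in(0,1)$ and $\sum_\ell\alpha_\ell(1-\alpha_\ell)=\infty$. Then $\theta$ exists and*
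$$e^{-\pi/4}/\sqrt2<\theta<1 .$$
*For a constant step $\alpha$, put $\zeta=1-\alpha+i\alpha$ and $N=\lceil\pi/(4\arg\zeta)\rceil$. Then $\theta=\operatorname{Im}\zeta^N$. In particular, $\theta=\alpha$ for $\alpha\ge1/2$, and $\theta\to e^{-\pi/4}/\sqrt2$ as $\alpha\to0$.*

Averaging the two current drifts thus doubles the spreading rate. None of these symmetric schedules multiplies it by more than $\sqrt2e^{\pi/4}\approx3.10$.

### 4.2 Unequal Step Sizes

Without symmetry there is no such guarantee.

**Proposition 4.2 (Threshold for asymmetry).** *For constant steps $\alpha,\beta\in(0,1)$, the limit $\theta$ exists and is less than $1$. It is zero if and only if $\alpha/\beta\ge3+2\sqrt2$.*

**Remark 4.3.** One exact score matching step at the start removes the divergence. If $\beta_0=1$, then (1) gives $H(\mathbb P^{\rm SB}|\mathbb P_1^\nu)\le H(\mathbb P^{\rm SB}|\mathbb P^\mu_0)$, and $f_1^+$ is bounded. By Lemmas A.1(b) and 2.1, the bias is $O(1)$ for all $\ell\ge1$, whatever steps follow.

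## 5 Related Works

Several relaxations of bridge algorithms are designed to keep the SB as their target. Karimi et al. (2024) obtain IPF with a step size from mirror descent on path measures. The resulting drift is an average of two drifts plus a nonlocal correction, so their formula already shows that plain averaging differs from an exact relaxed step. This is the closest earlier work, and Theorem 3.1 measures the accumulated effect of averaging without such a correction. Koshizuka et al. (2026) develop a trust region version of relaxed IPF. De Bortoli et al. (2024) prove that relaxed Markovian fitting converges to the SB for every step size. That scheme reuses the reference bridges at each iteration.

It is known that IPF can forget its reference when regressions are inexact (Vargas et al., 2021; Shi et al., 2023; Kholkin et al., 2026). Vargas et al. (2024) observe that objectives for training both drifts simultaneously have many minimizers. To our knowledge, earlier work gives no sharp size for the bias of damped concurrent matching, nor its dependence on the schedule.

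Our gradient bound in Lemma A.6 is of the type introduced by Hamilton (1993). It combines the formula of Elworthy & Li (1994) with an entropy inequality, as in Arnaudon et al. (2009).

## 6 Conclusion

Lenient concurrent matching fits the marginals while acquiring a bias of order $m\log(1/\delta)$, with an explicit constant. Symmetry caps the distortion, and an exact first backward step keeps the bias bounded.

The results concern Algorithm 1 with a Brownian reference. They do not cover the additional Hamilton–Jacobi stage of SSBM. For $\theta=0$ on a general manifold, we obtain the bias only with $\delta\to0$ taken before $\ell\to\infty$.

## References

Anonymous. Symmetrized Schrödinger bridge matching. Manuscript under double-blind review.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Gradient estimates and Harnack inequalities on non-compact Riemannian manifolds. *Stochastic Process. Appl.*, 119, 2009.

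V. De Bortoli, J. Thornton, J. Heng, and A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*, 2021.

V. De Bortoli, I. Korshunova, A. Mnih, and A. Doucet. Schrödinger bridge flow for unpaired data translation. *NeurIPS*, 2024.

K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 125, 1994.

R. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1, 1993.

M. R. Karimi, Y.-P. Hsieh, and A. Krause. Sinkhorn flow as mirror flow. *AISTATS*, 2024.

S. Kholkin et al. Diffusion & adversarial Schrödinger bridges via iterative proportional Markovian fitting. *ICLR*, 2026.

T. Koshizuka, D. Blessing, M. Zimmer, S. Pokutta, and L. Richter. A trust region approach for learning Schrödinger bridges. arXiv:2611.11649, 2026.

S. Kurras. Symmetric iterative proportional fitting. *AISTATS*, 2015.

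C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 34, 2014.

G. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.

E. Nelson. *Dynamical Theories of Brownian Motion*. Princeton, 1967.

L. Rüschendorf. Convergence of the iterative proportional fitting procedure. *Ann. Statist.*, 23, 1995.

Y. Shi, V. De Bortoli, A. Campbell, and A. Doucet. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.

F. Vargas, P. Thodoroff, A. Lamacraft, and N. Lawrence. Solving Schrödinger bridges via maximum likelihood. *Entropy*, 23, 2021.

F. Vargas, S. Padhy, D. Blessing, and N. Nüsken. Transport meets variational inference: controlled Monte Carlo diffusions. *ICLR*, 2024.

---

# Appendix

## A Proofs

Throughout, $\delta$ is small and the positive constants $C,c_0$ do not depend on it. Let $r(x)=\operatorname{dist}(x,M)$.

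Take $\phi=\chi(r)$, equal to $r^2/2$ near $M$ and constant outside a thin tube, with $0\le\chi'\le r$ and $|\chi''|\le1$. Put
$$n=\nabla\phi,\qquad\xi=n/t .$$
The eigenvalues of $\nabla n$ are $\chi''$, $\chi'/r$ and $O(\chi')$. Hence $|n|\le r$ and $\|\nabla n\|\le1$ everywhere. Near $M$ we have $|n|=r$ and $\nabla\cdot n=m+O(r)$.

In a fixed tube, Laplace's method gives
$$\mu_s=(2\pi s)^{-m/2}e^{-r^2/2s}A_s,\qquad A_s=A_0+O(s)\ \text{in every }C^j,\tag{3}$$
with $A_0$ smooth and positive.

We also use the elementary inequality
$$P'(S)\log(1/P(S))\le H(P'|P)+\log2.\tag{4}$$

### A.1 Test Measures

Write $\|\cdot\|_\kappa$ and $\|\cdot\|_*$ for the norms of $\mathbb S^\kappa$ and $\mathbb P^{\rm SB}$, and $u_*^\pm$ for the drifts of $\mathbb P^{\rm SB}$. Define the probability measure $\mathsf m_\kappa=\mathbb S^\kappa_t(dx)\,dt/(tL)$, so that $\|v\|_\kappa^2=L\int t|v|^2d\mathsf m_\kappa$.

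**Lemma A.1.** *Fix $\kappa>0$.*

*(a) $\|\xi\|_\kappa^2=mL/\kappa+o(L)$ and $\|u^\pm_\kappa-\frac{\pm1-\kappa}2\xi\|_\kappa=O(1)$.*

*(b) The drift $u_*^+$ is bounded and $d\mathbb P^{\rm SB}/d\mathbb P_0^\mu\asymp1$. Moreover $\|\xi\|_*^2=mL+o(L)$ and $\|u_*^-+\xi\|_*=O(1)$. If $\kappa\le1$, then $\|\cdot\|_*\le C\|\cdot\|_\kappa$.*

*(c) Under $\mathsf m_\kappa$, the variable $r/\sqrt t$ has bounded moments and $t\to0$ in probability. Convergence to zero in $\mathsf m_\kappa$-probability does not depend on $\kappa$.*

*Proof.* Realize $\mu_s$ as the law of $X=X_0+\sqrt sG$ with $G$ standard Gaussian. Then $r(X)\le\sqrt s|G|$ and $\nabla\log\mu_s(X)=-\mathbb E[G|X]/\sqrt s$. As $s\to0$, $|n(X)|^2/s$ tends to the squared length of the normal part of $G$. Using (3) inside the tube and the Gaussian tail outside it, we get
$$\mathbb E|n|^2=(m+o(1))s,\qquad\mathbb E|\nabla\log\mu_s+n/s|^2=O(1).\tag{5}$$

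For any SB ending at $\nu$ and lasting at least time $1/2$, the forward drift is $\nabla\log\Psi$. Here $\Psi$ solves the backward heat equation with $\Psi(1)=\nu/\widehat\Psi(1)$, and $\widehat\Psi(1)$ is the heat flow of a positive function (Léonard, 2014). After normalization, $\widehat\Psi(1)$, and hence $\Psi$, is bounded above and below and has bounded derivatives. In particular, $\mathbb S^\kappa$ has bounded drifts and density $\asymp1$ on $[1/2,1]$.

Part (a) now follows from (5), since $s(t)\asymp t$ and $1/s(t)-\kappa/t=O(\delta/t^2)$.

For (b), the density of $\mathbb P^{\rm SB}$ with respect to $\mathbb P^\mu_0$ up to time $t$ is $\Psi(t,X_t)/\Psi(\delta,X_\delta)$. It is $\asymp1$ and tends to $1$ in probability as $t\to0$. This gives $\|\xi\|_*^2$. Identity (1) at $\ell=0$ gives $\|u_*^--\nabla\log\mu_t\|_*\le\|u_*^+\|_*=O(1)$, and (5) applies. For $\kappa\le1$ we have $t\le s(t)\le t/\kappa$, so $\mu_t\le\kappa^{-d/2}\mu_{s(t)}$.

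For (c), the moment bounds follow from $r\le\sqrt s|G|$, and $\log t$ is uniform on $[-L,0]$. On $\{r\le B\sqrt t\}$, with $B$ fixed, every $\mathbb S^\kappa_t$ has density $\asymp t^{-m/2}$. This proves the last claim. ∎

### A.2 Time Reversal in Mean Square

Write $v\simeq w$ if $\|v-w\|_\kappa^2=o(L)$ for every $\kappa>0$. Until Section A.4 we omit the index $\ell$.

**Lemma A.2.** *Fix $q\in\mathbb R$. Suppose $\sqrt t\,e\to0$ in $\mathsf m_\kappa$-probability and $\|q\xi+e\|_\kappa^2\le\|q\xi\|_\kappa^2+o(L)$. Then $\|e\|_\kappa^2=o(L)$.*

*Proof.* The field $\sqrt t\,e$ is bounded in $L^2(\mathsf m_\kappa)$, so it tends to zero in $L^{4/3}$. The field $\sqrt t\,\xi$ is bounded in $L^4$. Thus the cross term in the expanded square is $o(L)$. ∎

**Lemma A.3.** *If $f^+\simeq\frac{1-a}2\xi$ with $a>0$, then $\gamma^+\simeq-\frac{1+a}2\xi$. If $f^-\simeq-\frac{1+b}2\xi$ with $b>0$, then $\gamma^-\simeq\frac{1-b}2\xi$.*

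*Proof.* Put $e=-\gamma^+-\frac{1+a}2\xi$. Drop the marginal entropy in (1) and use Lemma A.1(a). For every $\kappa$,
$$\|\tfrac{a-\kappa}2\xi+e\|_\kappa^2\le\|\tfrac{a-\kappa}2\xi\|_\kappa^2+o(L).$$
The choice $\kappa=a$ shows that $\sqrt t\,e\to0$ in probability. Lemmas A.1(c) and A.2 give $e\simeq0$. The second claim follows in the same way from the second line of (1), starting with $\kappa=b$. ∎

### A.3 Time Reversal Near the Data

For $b\le0$ there is no test measure $\mathbb S^b$, so we need pointwise estimates. Put $\Lambda=\Lambda(t)=\log(1/t)$ and, for $K\ge1$,
$$Z_K=\{(t,x):\delta\le t\le t_K,\ r(x)\le\sqrt t\,\Lambda^K\}.$$
The small time $t_K$ is independent of $\delta$ and may be decreased when needed.

Call a smooth drift $f=c(t)n+e$ *regular with index $k$* if, for some $\eta\in(0,1/2)$:

- **(R1)** $tc(t)=k+O((\delta/t)^\eta)$.
- **(R2)** $|\nabla^je|\le C_{j,K}\,t^{\eta-(j+1)/2}$ on $Z_K$, for all $j\ge0$ and all $K$.
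- **(R3)** For each $t_0>0$, the drift $f$ and all its spatial derivatives are bounded on $[t_0,1]\times\mathbb T^d$, uniformly in small $\delta$.

Regular drifts form a vector space on which the index is linear. By (R1),
$$\exp\int_t^s|c|\le C(s/t)^{|k|}.\tag{6}$$
If $f^\pm$ satisfies (R3), then $\rho^\pm\asymp1$ on $[t_0,1]$ and $\nabla\log\rho^\pm$ satisfies (R3). This follows from parabolic regularity, with the Harnack inequality for $\rho^+$ and the maximum principle for $\rho^-$.

We use two standard facts. The first follows from the local maximum principle and $W^{2,1}_p$ estimates for spatial derivatives (Lieberman, 1996). The second is interpolation.

- **(P)** Let $\pm\partial_th=\frac12\Delta h+u\cdot\nabla h+\omega h$ in a parabolic cylinder of radius $\lambda$. Suppose $\lambda^{j+1}|\nabla^ju|$ and $\lambda^{j+2}|\nabla^j\omega|$ are bounded for each $j$. Then $\lambda^j|\nabla^jh|\le C_j\lambda^{-d-2}\iint|h|$ at the vertex. If the initial time truncates the cylinder, one adds the rescaled $C^{j+3}$ norm of the initial datum.
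- **(I)** Suppose that on a ball of radius $\lambda$, each $\lambda^j|\nabla^jh|$ is bounded and $h$ has oscillation at most $\varepsilon\le1$. Then $\lambda^j|\nabla^jh|\le C_j\sqrt\varepsilon$ at the center, for $j\ge1$.

At points of $Z_K$ we use $\lambda=\sqrt t\,\Lambda^{-K-1}$.

**Lemma A.4 (Confinement).** *Let $u$ be regular with index $k$, where $|k|\le1/2$. Start $dX=u\,ds+dW$ at $(t,x)\in Z_K$, and let $\tau$ be the first time it reaches the lateral boundary of $Z_{K+2}$. Then*
$$P(\tau\le s)\le e^{-c_0\Lambda(s)^{2K}}.$$
*If $|k|<1/2$, this holds for all $s$ up to a fixed small time $t_0$. If $|k|=1/2$, it holds for $s\le t^\varepsilon$, for any fixed $\varepsilon\in(0,1)$ and small $t$.*

*Proof.* A dyadic union bound shows that, outside an event of the stated probability, $|W_v-W_t|\le\sqrt v\Lambda(v)^K$ for all $v\in[t,s]$. Let $x_0\in M$ be nearest to $x$, lift to $\mathbb R^d$, and put $D_v=|X_v-x_0|\ge r(X_v)$. Up to $\tau$,
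$$D_v\le r(x)+C\sqrt v\Lambda(v)^K+\int_t^v|c|D .$$
Gronwall's inequality and (6) give
$$D_v\le C(v/t)^{|k|}r(x)+C\sqrt v\Lambda(v)^K+C\int_t^v(v/w)^{|k|}w^{-1/2}\Lambda(w)^Kdw .$$
This is at most $C\sqrt v\Lambda(v)^K$ in the first case and $C_\varepsilon\sqrt v\Lambda(v)^{K+1}$ in the second. Both bounds prevent an exit. ∎

**Lemma A.5.** *If $f^+$ is regular with index $\frac{1-a}2$, where $0<a\le1$, then $\gamma^+$ is regular with index $-\frac{1+a}2$.*

*Proof.* Solve $\dot\sigma=2c\sigma+1$ with $\sigma(\delta)=\delta$. The ratio $y=\sigma/t$ satisfies $t\dot y=1-(1-2tc)y$. By (R1), $\sigma\asymp t$ and $t/\sigma=a+O((\delta/t)^{\eta'})$ for some $\eta'>0$.

Put
$$g=(2\pi\sigma)^{-m/2}e^{-r^2/2\sigma}A_0,\qquad \mathcal Fh=\partial_th-\tfrac12\Delta h+\nabla\cdot(f^+h).$$
In $\mathcal Fg/g$, the terms in $r^2$ cancel by the equation for $\sigma$. What remains is $(\nabla\cdot n-m)(c+\frac1{2\sigma})$, terms $O(1+r/t)$ from $A_0$, and $\nabla\cdot e+e\cdot\nabla\log g$. Therefore
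$$|\mathcal Fg|\le Ct^{\eta/2-1}g\quad\text{on every }Z_K.$$

Fix $K\ge2$. By Lemma A.4 and the Gaussian tail of $\mu_\delta$, the mass of $\rho^+(t)$ outside $Z_{K+2}$ is at most $Ce^{-c_0\Lambda^{2K}}$. Apply (P) and (3), and decrease $c_0$. On the lateral boundary of $Z_{K+3}$, both $\rho^+$ and $g$ are then at most $\mathcal E(t)=e^{-c_0\Lambda^{2K}}$.

In that region $|\nabla\cdot f^+|\le C/t$, so for small $t$,
$$\mathcal F\mathcal E=(2Kc_0\Lambda^{2K-1}/t+\nabla\cdot f^+)\mathcal E\ge0 .$$
At time $\delta$, (3) gives $\rho^+=(1+O(\delta))g$. For large $B$, the comparison principle yields
$$e^{-Bt^{\eta/2}}g-\mathcal E\le\rho^+\le e^{Bt^{\eta/2}}g+\mathcal E\quad\text{on }Z_{K+3}.$$

On $Z_{K-1}$ we have $g\ge e^{-C\Lambda^{2K-2}}$. Since $K$ is arbitrary, $h=\rho^+/g$ equals $1+O(t^{\eta/2})$ on every $Z_K$. It solves
$$\partial_th=\tfrac12\Delta h+(\nabla\log g-f^+)\cdot\nabla h-(\mathcal Fg/g)h,\qquad h(\delta)=A_\delta/A_0.$$
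By (P) and (I), $\nabla\log h$ satisfies (R2) with exponent $\eta/5$. Hence
$$\nabla\log\rho^+=-n/\sigma+\nabla\log A_0+\nabla\log h$$
is regular with index $-a$. Subtracting $f^+$ completes the proof. ∎

**Lemma A.6.** *Let $f^-$ be regular with index $-k$, where $0\le k\le1/2$.*

*(a) If $k<1/2$, then $\rho^-\asymp t^{-mk}$ on every $Z_K$, and $\nabla\log\rho^-$ satisfies (R2). Hence $\gamma^-$ is regular with index $k$.*

*(b) If $k=1/2$, then $\sqrt t\,|\nabla\log\rho^-|\to0$ as $t\to0$, uniformly in $\delta\le t$ and on $\{r\le B\sqrt t\}$, for each fixed $B$.*

*Proof.* The function $h=\rho^-\exp(m\int_t^1c)\asymp t^{mk}\rho^-$ solves
$$\partial_th+\tfrac12\Delta h-f^-\cdot\nabla h=\omega h,\qquad\omega=c(\nabla\cdot n-m)+\nabla\cdot e.\tag{7}$$
On every $Z_K$ we have $|\omega|\le Ct^{\eta-1}$ and $|\nabla\omega|\le Ct^{\eta-3/2}$. Also $h\le t^{-d}$ there, by (P) and the unit mass of $\rho^-$.

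For the process of Lemma A.4 with $u=-f^-$, the Feynman–Kac formula reads
$$h(t,x)=\mathbb E\Big[h(s\wedge\tau,X_{s\wedge\tau})\,e^{-\int_t^{s\wedge\tau}\omega}\Big].\tag{8}$$
The exponential factor is $\asymp1$.

*Step 1: size of $h$ for $k<1/2$.* Take $s=t_0$. Lemma A.4 gives $\mathbb E[\tau^{-d};\tau\le t_0]\le C$ and $P(\tau>t_0)\ge1/2$. Since $h(t_0)\asymp1$, we get $h\asymp1$ on every $Z_K$.

*Step 2: size of $h$ for $k=1/2$.* Taking $s=t^\varepsilon$ in (8) gives $h\le Ct^{-d\varepsilon}$ for small $t$. Thus $h\le t^{-o(1)}$ on every $Z_K$.

For a lower bound, let $r(x)\le B\sqrt t$ and $K=1$. Let $P'$ be the law of the process with drift $-(1-\varepsilon)f^-$. Its index is below $1/2$, so $P'(\tau>t_0)\ge1/2$ for some $t_0=t_0(\varepsilon)$. Before $\tau$, the Itô drift of $r^2$ under $P'$ is at most $2(1-\varepsilon)|c|r^2+C$. By (6),
$$\mathbb E'[r(X_s)^2;s<\tau]\le C_Bs/\varepsilon ,$$
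with $C_B$ independent of $\varepsilon$. For the laws stopped at $\tau\wedge t_0$, it follows that
$$H(P'|P)=\frac{\varepsilon^2}2\,\mathbb E'\int_t^{\tau\wedge t_0}|f^-|^2ds\le C_B\varepsilon\Lambda+C .$$
By (4) and (8), $h(t,x)\ge c_\varepsilon t^{2C_B\varepsilon}$ with $c_\varepsilon>0$. Hence $h\ge t^{o(1)}$ on $\{r\le B\sqrt t\}$.

*Step 3: localization.* Fix $(t,x)\in Z_K$, with $r\le B\sqrt t$ in case (b), and put $t_1=\sqrt t$. Choose a smooth cutoff $\psi$ equal to $1$ on $Z_{K+3}$ and $0$ outside $Z_{K+4}$, with $|\nabla\psi(s)|\le s^{-1/2}$.

Let $\tilde h$ solve (7) on $[t,t_1]\times\mathbb T^d$, with $e$ and $\omega$ replaced by $\psi e$ and $\psi\omega$, and with terminal value $\psi h(t_1)$. Apply (8) to $h-\tilde h$, stopping on the lateral boundary of $Z_{K+3}$. Lemma A.4 gives
$$|h-\tilde h|\le Ct^{-d}e^{-c_0\Lambda^2}$$
on the cylinder at $(t,x)$. By (P), the difference and its gradient at $(t,x)$ are smaller than any power of $t$. In view of the lower bounds on $h$, it suffices to estimate $\nabla\log\tilde h$.

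*Step 4: gradient.* Let $X$ have drift $-cn-\psi e$, and put
$$F=(\psi h)(t_1,X_{t_1})\,e^{-\int_t^{t_1}\psi\omega},$$
so that $\tilde h(t,x)=\mathbb EF$. The derivative flow $J_s$ satisfies $\|J_s\|\le C(s/t)^k$, by $\|\nabla n\|\le1$, (6) and (R2).

Put $I=\int_1^{t_1/t}v^{-2k}dv$ and $w_s=(s/t)^{-2k}/(tI)$, so that $\int_t^{t_1}w=1$. The Bismut–Elworthy–Li formula gives
$$\nabla\tilde h=\mathbb E\Big[F\Big(\int_t^{t_1}w_sJ_s^{\mathsf T}dW_s-\int_t^{t_1}\Big(\int_s^{t_1}w\Big)J_s^{\mathsf T}\nabla(\psi\omega)\,ds\Big)\Big].$$
The time integral is at most $Ct^{-1/2}t_1^\eta$ in norm. Each component $Y$ of the stochastic integral has quadratic variation at most $V=C/(tI)$, so $\mathbb Ee^{qY}\le e^{q^2V/2}$ for all real $q$. The variational formula for entropy then gives
$$|\mathbb E[FY]|/\mathbb EF\le\sqrt{2V\log(\sup F/\mathbb EF)}.$$
Therefore
$$\sqrt t\,|\nabla\log\tilde h|\le C\sqrt{\frac{\log(\sup F/\mathbb EF)}{I}}+Ct^{\eta/2}.$$

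For $k=1/2$, the logarithm is $o(\Lambda)$ by Step 2, and $I=\Lambda/2$. This proves (b).

For $k<1/2$, the logarithm is bounded by Step 1, and $I\asymp t^{k-1/2}$. Thus $|\nabla h|\le Ct^{\eta'-1/2}$ on every $Z_K$, with $\eta'>0$ independent of $K$. Facts (P) and (I) supply the higher derivatives in (R2). This proves (a). ∎

**Lemma A.7.** *Let $-1\le b\le0$. Suppose $f^-$ is regular with index $-\frac{1+b}2$ and $f^-\simeq-\frac{1+b}2\xi$. Then $\gamma^-\simeq\frac{1-|b|}2\xi$.*

*Proof.* Put $e=\frac{1-|b|}2\xi-\gamma^-$. Lemmas A.6 and A.1(c) show that $\sqrt t\,e\to0$ in probability. We claim that
$$H(\mu|\rho^-(\delta))\ge m|b|L/2-o(L).$$
This is trivial for $b=0$. For $b<0$, the set $\{r\le\sqrt\delta L\}$ has $\mu$-mass tending to $1$. By Lemma A.6(a), its $\rho^-(\delta)$-mass is at most $C\delta^{m|b|/2}L^m$. The claim follows from (4).

The second line of (1) now gives
$$\|\tfrac{|b|-\kappa}2\xi+e\|_\kappa^2\le\frac{(\kappa+|b|)^2}{4\kappa}mL-m|b|L+o(L)=\|\tfrac{|b|-\kappa}2\xi\|_\kappa^2+o(L).$$
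Lemma A.2 completes the proof. ∎

### A.4 Theorem 3.1

Recursion (2) keeps $a_\ell\le1$ and $|b_\ell|\le1$. We prove by induction that
$$f^+_\ell\simeq\tfrac{1-a_\ell}2\xi,\qquad f^-_\ell\simeq-\tfrac{1+b_\ell}2\xi .\tag{9}$$
We also carry two regularity claims, with the indices in (9): $f^-_\ell$ is regular if $b_\ell\le0$, and $f^+_\ell$ is regular if $b_\ell<0$. All of this holds at $\ell=0$.

Given the claims at $\ell$, Lemmas A.3 and A.7 give
$$\gamma^+_\ell\simeq-\tfrac{1+a_\ell}2\xi,\qquad\gamma^-_\ell\simeq\tfrac{1-|b_\ell|}2\xi .$$
Step 3 of Algorithm 1 then yields (9) at $\ell+1$.

If $b_\ell<0$, both new drifts are regular by Lemmas A.5 and A.6(a). If $b_\ell\ge0$, then $b_{\ell+1}>0$ unless $b_\ell=\beta_\ell=0$. In that case $b_{\ell+1}=0$ and $f^-$ is unchanged. This completes the induction.

*Part (i).* Insert (9) into (1) and use Lemma A.1(b).

*Part (ii).* Fix $\ell_0$. By (9), Lemma A.1(a) and Lemma 2.1,
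$$\sup_{\ell\ge\ell_0}\max\{H(\mathbb S^\theta|\mathbb P^\mu_\ell),H(\mathbb S^\theta|\mathbb P^\nu_\ell)\}\le\frac{mL}{8\theta}\max\{(a_{\ell_0}-\theta)^2,(b_{\ell_0}-\theta)^2\}+o(L).\tag{10}$$
Since $\ell_0$ is arbitrary, both entropies are $o(L)$ in the joint limit. Identity (1) and $\|\cdot\|_*\le C\|\cdot\|_\theta$ give
$$\|f^+_\ell-\tfrac{1-\theta}2\xi\|_*^2+\|f^-_\ell+\tfrac{1+\theta}2\xi\|_*^2=o(L).\tag{11}$$
Now apply (1) with $\mathbb S=\mathbb P^{\rm SB}$, together with Lemma A.1(b).

*Part (iii).* By (3) and Lemma A.1(b),
$$\mathbb P^{\rm SB}(|n(X_t)|^2\le\varepsilon t)\le C\varepsilon^{m/2}+o(1)\quad\text{as }t\to0.$$
Apply Markov's inequality to the fraction of logarithmic time spent in this event. It gives $\int|\xi|^2dt\ge\varepsilon L/2$ with probability at least $1-2C\varepsilon^{m/2}-o(1)$.

By (11) and $\theta<1$, the quantity $Q=\int|f_\ell^+-u_*^+|^2dt$ therefore tends to infinity in $\mathbb P^{\rm SB}$-probability. By the Girsanov theorem and a time change,
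$$\log(d\mathbb P^\mu_\ell/d\mathbb P^{\rm SB})=\widetilde W_Q-Q/2$$
for a Brownian motion $\widetilde W$. This tends to $-\infty$ in probability, so the total variation distance tends to $1$.

Since $d\mathbb P^{\rm SB}/d\mathbb P_0^\mu\asymp1$, the energy of $\mathbb P^{\rm SB}$ is bounded, and the distance from $\mathbb P^\mu_\ell$ to $\mathbb P_0^\mu$ also tends to $1$. By (4), $H(\mathbb P^\mu_\ell|\mathbb P_0^\mu)\to\infty$. ∎

### A.5 Proposition 3.2

The drifts are linear, $f_\ell^\pm=c_\ell^\pm(t)x$. We claim that, for each $\ell$, the functions $tc^\pm_\ell$ are bounded and tend to $\frac{1-a_\ell}2$ and $-\frac{1+b_\ell}2$ when $t\to0$ and $\delta/t\to0$. This holds at $\ell=0$.

Assume it at $\ell$. The variances $\sigma^\pm$ of the two models satisfy
$$\frac{\sigma^+}t=\frac\delta te^{2\int_\delta^tc^+}+\int_{\delta/t}^1e^{2\int_{tv}^tc^+}dv,\qquad\frac{\sigma^-}t=\frac1te^{2\int_t^1c^-}+\int_1^{1/t}e^{2\int_t^{tv}c^-}dv .$$
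Both ratios are bounded below. The integrands tend to $v^{a_\ell-1}$ and $v^{-b_\ell-1}$. For every $\varepsilon>0$ they are dominated by $C_\varepsilon v^{a_\ell-1-\varepsilon}$ and $C_\varepsilon v^{-b_\ell-1+\varepsilon}$, and the same bounds control the boundary terms.

Dominated convergence, or Fatou's lemma when $b_\ell\le0$, gives $t/\sigma^+\to a_\ell$ and $t/\sigma^-\to\max(b_\ell,0)$. Since $\gamma^\pm=-(1/\sigma^\pm+c^\pm)x$, the claim follows at $\ell+1$.

For $\kappa\le1$, take the Gaussian diffusion with variance $s(t)$ on $[\delta,1/2]$, interpolated linearly to $1$ afterwards. Its variance is at least $t$. Identity (1) and Lemma 2.1 hold for these linear drifts. The argument for (10) gives, in the joint limit,
$$\int_\delta^1t\Big(c^+_\ell-\frac{1-\kappa}{2t}\Big)^2dt\le\frac{(\theta-\kappa)^2}{4\kappa}L+o(L).$$
Take $\kappa=\theta$, or let $\kappa\downarrow0$ if $\theta=0$. The Cauchy–Schwarz inequality yields $\int_\delta^1c_\ell^+=\frac{1-\theta}2L+o(L)$. Finally, $\mathbb E[X_1|X_\delta]=\exp(\int_\delta^1c^+_\ell)X_\delta$. ∎

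### A.6 Propositions 4.1 and 4.2

In both settings, $\max(a_\ell,|b_\ell|)$ is nonincreasing and is less than $1$ at $\ell=2$. Thus $\theta<1$ whenever it exists.

*Symmetric schedules.* Put $z_\ell=a_\ell+ib_\ell$, so $z_0=\sqrt2e^{-i\pi/4}$. While $b_\ell<0$, recursion (2) reads
$$z_{\ell+1}=(1-\alpha_\ell+i\alpha_\ell)z_\ell .$$
A multiplier with argument $\varphi\in(0,\pi/2)$ has modulus $1/(\cos\varphi+\sin\varphi)>e^{-\varphi}$. Since $\sum\alpha_\ell=\infty$, there is a first index $N$ with $b_N\ge0$.

From then on, $a_\ell+b_\ell$ is conserved and $a_\ell-b_\ell$ is multiplied by $1-2\alpha_\ell$. Since $(1-2\alpha_\ell)^2=1-4\alpha_\ell(1-\alpha_\ell)$, the difference tends to zero. Hence
$$2\theta=a_N+b_N=a_{N-1}+(2\alpha_{N-1}-1)|b_{N-1}| .$$
Decreasing $\alpha_{N-1}$ until $b_N=0$ can only lower this value. The total rotation is then $\pi/4$, and the lowered value is $|z_N|>\sqrt2e^{-\pi/4}$.

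For a constant step, $z_N=(1-i)\zeta^N$, so
$$\theta=\tfrac12\operatorname{Re}[(1-i)z_N]=\operatorname{Im}\zeta^N.$$
If $\alpha\ge1/2$, then $N=1$. As $\alpha\to0$, we have $N\alpha\to\pi/4$ and $\zeta^N\to e^{(-1+i)\pi/4}$. ∎

*Constant steps.* While $b_\ell<0$, the ratio $y_\ell=-b_\ell/a_\ell$ starts at $1$ and follows the increasing map
$$T(y)=\frac{(1-\beta)y-\beta}{1-\alpha+\alpha y},\qquad y-T(y)=\frac{\alpha y^2-(\alpha-\beta)y+\beta}{1-\alpha+\alpha y}.$$
The last numerator has a root in $[0,1]$ exactly when $\alpha>\beta$ and $(\alpha-\beta)^2\ge4\alpha\beta$. This is the condition $\alpha/\beta\ge3+2\sqrt2$.

If there is such a root $y_*$, then $y_\ell\ge y_*>0$ for all $\ell$. Hence $|b_{\ell+1}|\le(1-\beta)|b_\ell|$ and $a_\ell\le|b_\ell|/y_*$, so $\theta=0$.

Otherwise $y_\ell$ decreases by at least a fixed amount at each step, until $b_\ell\ge0$. After that, the positive quantity $a_\ell/\alpha+b_\ell/\beta$ is conserved, and $a_\ell-b_\ell$ is multiplied by $1-\alpha-\beta\in(-1,1)$. Thus $\theta$ exists and is positive. ∎
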